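# What Must Every Nearly Lossless Edit of a Frozen Representation Keep?

Claude

*Autonomous unpublished manuscript*

## Abstract

The posterior quotient of a frozen representation preserves every Bayes risk and is a function of every other representation that does so. The second property can fail completely once an arbitrarily small excess risk is allowed. We prove a stable version with no assumption on the data law. For $K$ labels and any tolerance $\delta$, there is a deterministic, finite-valued quotient whose excess Bayes risk is at most $\delta$ for all losses in $[0,1]$. Every representation with excess risk at most $\varepsilon$ recovers this quotient exactly, except with probability $O(\sqrt{K\log K\,\varepsilon/\delta})$. It is enough to check the excess risk on a single loss. A lower bound of order $\min\{1,\sqrt{K\varepsilon/\delta}\}$ shows that the dependence on $\varepsilon$ and $\delta$ is optimal, and that the dependence on $K$ is optimal up to $\sqrt{\log K}$. With a public random seed, the bounds match up to an absolute constant.

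## 1 Introduction

An edit of a frozen representation is usually accepted when it costs little task performance. The cost is rarely zero, so a theory of what such edits must protect should tolerate small errors.

Xiang and Zhou [2026, Theorem 1] base label-only editing on the posterior quotient $\eta(X)=P(Y\mid X)$. They show that it preserves the Bayes risk of every bounded loss, and that it is a function of every deterministic representation with this property. This minimality statement is unstable. If $\eta(X)$ has no atoms, rounding it to a fine grid costs arbitrarily little, yet the rounded value recovers $\eta(X)$ with probability zero.

We ask whether a slightly coarser quotient can be nearly sufficient and also be, with high probability, a function of *every* nearly sufficient representation. The quotient is chosen first. The loss and the competing representation may both be adapted to it.

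A direct argument gives a weak answer. A grid on the simplex with cells of $\ell_1$-diameter $\delta$ has excess risk at most $\delta$. After a suitable shift, the mass within distance $w$ of its walls is $O_K(w/\delta)$. The Brier loss and Chebyshev's inequality then give recovery error $O_K(w/\delta+\varepsilon/w^2)$, which optimizes to $O_K((\varepsilon/\delta^2)^{1/3})$. This is informative only when $\varepsilon\ll\delta^2$.

The paper makes three contributions. First, we construct a deterministic quotient with recovery error $O(\sqrt{K\log K\,\varepsilon/\delta})$. The exact minimality theorem follows by taking $\varepsilon=0$ and letting $\delta\to0$. Second, we prove a lower bound that matches up to $\sqrt{\log K}$, and we close this gap when a public seed is allowed. Third, we show that the same quotient leaks almost no more than any nearly lossless edit, simultaneously for all unobserved attributes.

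## 2 Stable targets under approximate sufficiency

Let $X$ take values in a standard Borel space, and let $Y\in[K]$ with $K\ge2$. Write $\Delta\subset\mathbb R^K$ for the probability simplex and $\eta=P(Y\mid X)\in\Delta$. A *representation* is a random element $T$ of a standard Borel space with $Y\perp T\mid X$, so it may be randomized. Its posterior is
$$\eta_T:=P(Y\mid T)=\mathbb E[\eta\mid T].$$

A *loss* is a map $\ell:\mathcal A\times[K]\to[0,1]$ with $\mathcal A$ finite. Define
$$\operatorname{exc}_\ell(T):=\inf_g\mathbb E\,\ell(g(T),Y)-\inf_g\mathbb E\,\ell(g(X),Y),\qquad \operatorname{def}(T):=\sup_\ell\operatorname{exc}_\ell(T).$$
The second quantity is Le Cam's deficiency with the label prior held fixed. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

**Theorem 1 (Stable posterior quotient).** *For every law $P_{X,Y}$ and every $\delta\in(0,1]$, there are a finite-valued Borel map $q$ on $\Delta$ and a loss $\ell_\delta$ with the following properties. The representation $Q_\delta:=q(\eta)$ satisfies*
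$$\operatorname{def}(Q_\delta)\le\delta.$$
*Moreover, every representation $T$ satisfies*
$$\mathbb P\{Q_\delta\ne q(\eta_T)\}\le C\sqrt{\frac{K\log K\cdot\operatorname{exc}_{\ell_\delta}(T)}{\delta}}\le C\sqrt{\frac{K\log K\cdot\operatorname{def}(T)}{\delta}}.$$

Both $q$ and $\ell_\delta$ depend only on $\delta$ and the law of $\eta$. The decoder is the same for every $T$: it applies $q$ to the posterior of $T$.

Our lower bound holds for a larger class of targets. A *seeded representation* is a jointly measurable family $Q_\omega=Q_\omega(X)$, where the seed $\omega$ is independent of $(X,Y)$ and known to the decoder. Call it *$\delta$-sufficient* if $\mathbb E_\omega\operatorname{exc}_\ell(Q_\omega)\le\delta$ for every loss $\ell$. A deterministic $Q$ with $\operatorname{def}(Q)\le\delta$ is the case of a constant seed.

**Theorem 2 (Limits of stable recovery).** *For every $K\ge2$ there is a law $P_{X,Y}$ with the following property. For all $0<\delta\le10^{-5}$, all $0<\varepsilon\le1$, and every $\delta$-sufficient seeded representation $Q_\omega$, some deterministic $T$ with $\operatorname{def}(T)\le\varepsilon$ satisfies*
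$$\mathbb E_\omega\inf_g\mathbb P\{Q_\omega\ne g(T)\}\ge c\min\Big\{1,\sqrt{K\varepsilon/\delta}\Big\}.$$

**Theorem 3 (Exact order with a seed).** *For every law $P_{X,Y}$ and every $\delta>0$, there is a $\delta$-sufficient seeded representation $Q_\omega=q_\omega(\eta)$ such that, for all $\varepsilon>0$,*
$$\mathbb E_\omega\sup_{T:\,\operatorname{def}(T)\le\varepsilon}\mathbb P\{Q_\omega\ne q_\omega(\eta_T)\}\le2\sqrt{K\varepsilon/\delta}.$$

Fixing the seed in Theorem 3 does not prove Theorem 1, because the worst loss can depend on the seed. Most of the work goes into handling all losses with one partition. All proofs are in Appendix A.

## 3 Auditing and editing with the stable quotient

For a finite-valued attribute $E$, let $\operatorname{Leak}_E(T):=\sup_g\mathbb P\{g(T)=E\}$ be the accuracy of the best probe.

**Corollary 4 (Minimality, common parts, and leakage).** *Put $\rho:=C\sqrt{K\log K\,\varepsilon/\delta}$, with $C$ as in Theorem 1.*

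1. *If $\operatorname{def}(T)=0$, then $\eta$ is almost surely a function of $T$.*
2. *If $T_1,\dots,T_N$ have deficiency at most $\varepsilon$, then all the variables $q(\eta_{T_i})$ equal $Q_\delta$ with probability at least $1-N\rho$.*
3. *If $\operatorname{exc}_{\ell_\delta}(T)\le\varepsilon$, then $\operatorname{Leak}_E(Q_\delta)\le\operatorname{Leak}_E(T)+\rho$ for every attribute $E$.*

Part 1 is the exact minimality statement. Part 2 is a stable form of the fact that the sufficient $\sigma$-fields have a sufficient intersection. Part 3 needs no attribute labels and covers nonlinear probes. Taking $E$ to be the quotient itself shows that Theorem 2 also limits any guarantee of this form.

## 4 Constructing the quotient

Let $\mathbb U=[0,1]^K$. Let $\mathcal V$ be the set of finite maxima of affine functions with slopes in $\mathbb U$. Let $\mathcal F$ be the set of smooth convex functions on $\mathbb R^K$ with gradients in $\mathbb U$. Both sets are convex. For $f\in\mathcal F$, write
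$$D_f(x,z):=f(x)-f(z)-\langle\nabla f(z),x-z\rangle.$$
The *margin* of a finite family of functions at $x$ is the difference between its two largest values there. It is $+\infty$ for a family with one member.

Small divergences $D_f$ give sufficiency, and large margins give stable recovery. The first step obtains both on a constant fraction of the mass.

**Proposition 5 (One partition for all losses).** *There are absolute constants $c_1,c_2\in(0,1)$ such that the following holds. Let $\mu$ be a probability measure on $\Delta$, let $\alpha\in(0,1]$, and put $\sigma=c_2\alpha/(K\log K)$. There are affine functions $L_1,\dots,L_N$ with slopes in $\mathbb U$, and points $z_1,\dots,z_N\in\Delta$, such that every $f\in\mathcal F$ satisfies*
$$\mu\{x:\ \text{the margin of }(L_s)\text{ at }x\text{ is at least }\sigma,\ \ D_f(x,z_{S(x)})\le\alpha\}\ge c_1.$$
*Here $S(x)$ is the least index maximizing $L_s(x)$.*

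The proof couples $\mu$ to the uniform measure on $\mathbb U$ by entropic optimal transport and draws $O(\log K)$ observations from the resulting channel. If these observations locate $x$ closely, a pointwise estimate controls all $f$ at once. Otherwise they divide the mass into so many small pieces that a VC bound gives uniformity in $f$.

The good set in Proposition 5 depends on $f$. The second step replaces it by one set whose boundary is also stable.

**Proposition 6 (Stable partial quotient).** *In the same setting, there are $g_0,\dots,g_N\in\mathcal V$ and a Borel map $q(x)\in\arg\max_s g_s(x)$ on $\Delta$ such that, for all $f\in\mathcal F$ and $t>0$,*
$$\mu\{q\ne0\}\ge c_1,\qquad\int_{\{q\ne0\}}D_f(x,z_{q(x)})\,d\mu\le32\alpha,\qquad\mu\{\text{margin of }(g_s)\le t\}\le\frac{Ct}{\sigma}.$$

Theorem 1 follows by repeating this step on the remaining mass.

## 5 Discussion

For fixed $K$ and small $\delta$, Theorems 1 and 2 identify the best worst-case recovery error as $\Theta(\min\{1,\sqrt{\varepsilon/\delta}\})$. For growing $K$, Theorems 2 and 3 identify it up to an absolute constant for seeded quotients. We do not know whether the extra factor $\sqrt{\log K}$ is necessary for deterministic ones.

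The results concern the population law. They give no sample-complexity or running-time bound, and the absolute constants are not optimized. The quotient is generally nonlinear, so the results do not certify a particular linear edit.

## 6 Related work

Exact minimal sufficiency and its decision-theoretic form go back to Bahadur [1954] and Blackwell [1953]. Xiang and Zhou [2026] state them for frozen representations. De Heide [2026] treats exact risk preservation in finite experiments, and Sevetlidis [2026] defines an exact quotient for one fixed loss.

Approximate sufficiency was developed by Le Cam [1964]. Its use for learned features includes van Rooyen and Williamson [2014], Györfi et al. [2023], Oko et al. [2025], and Lin and Mei [2025]. Oko et al. also approximate a canonical representation from nearly sufficient encoders under structural conditions. We are not aware of an earlier distribution-free theorem giving exact recovery of one deterministic target, nearly sufficient for all bounded losses, at the optimal rate.

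The closest geometric work concerns noise-resistant rounding [Raz, 2008, Kindler et al., 2008] and its connection to replicability [Hopkins et al., 2024]. The square-root dimension factor and the isoperimetric idea behind Theorem 2 come from that literature. There a norm is fixed in advance, whereas here the cells must adapt to the law and serve every bounded loss.

Several tools are borrowed. Our Poisson rounding is based on the representation of Li and El Gamal [2018]. The passage from margins to exact recovery follows Mammen and Tsybakov [1999]. Integration by parts after transport is related to the Stein kernels of Fathi [2019]. The exchange of quantifiers in Proposition 6 is in the spirit of the hard-core lemma [Impagliazzo, 1995]. Derandomization through independent choices on small cells also appears in multicalibration [Noarov and Roth, 2026].

## 7 Conclusion

The exact posterior quotient need not survive a nearly lossless edit, but a suitable finite quotient does. At a cost of $\delta$ in every Bayes risk, one deterministic target can be recovered with high probability from all representations whose deficiency is small compared with $\delta/(K\log K)$. In general this threshold cannot exceed order $\delta/K$.

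## A Auxiliary results and proofs

### A.1 Cited tools

We use four standard results.

**(T1) Schrödinger potentials** [Di Marino and Gerolin, 2020]. For probability measures $\mu,\nu$ on compact Euclidean sets and $\tau>0$, there are bounded functions $\phi,\psi$ such that
$$e^{(\langle x,u\rangle-\phi(x)-\psi(u))/\tau}\mu(dx)\nu(du)$$
has marginals $\mu$ and $\nu$.

**(T2) Mecke's formula** [Last and Penrose, 2017]. A Poisson process $\Pi$ with diffuse intensity $\nu$ satisfies, for measurable $h\ge0$,
$$\mathbb E\sum_{s\in\Pi}h(s,\Pi\setminus\{s\})=\int\mathbb E\,h(s,\Pi)\,\nu(ds).$$
We also use the mapping, marking, and superposition properties of Poisson processes.

**(T3) Dudley's VC bound** [van der Vaart and Wellner, 1996, Sections 2.2 and 2.6]. Let $\mathcal H$ be a class of $\{0,1\}$-valued functions on a finite set, with VC dimension at most $d$, where $d\ge1$. For real weights $w_s$ and independent uniform signs $\epsilon_s$,
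$$\mathbb E\sup_{h\in\mathcal H}\Big|\sum_s\epsilon_sw_sh(s)\Big|\le C\Big(d\sum_sw_s^2\Big)^{1/2}.$$

**(T4) The Hardy–Littlewood inequality.** For a probability measure $\nu$ on $\mathbb R$ and $a>0$, the set of $\theta$ with $\sup_{t>0}\nu([\theta-t,\theta+t])/t>a$ has length at most $C/a$.

### A.2 Losses and margins

For convex $v$, put $J_v(T):=\mathbb Ev(\eta)-\mathbb Ev(\eta_T)$. For $f\in\mathcal F$, put
$$W_f(x,z):=D_f(x,z)+D_f(z,x)=\langle\nabla f(x)-\nabla f(z),x-z\rangle.$$
On $\Delta\times\Delta$ we have $0\le D_f\le W_f\le2$.

**Lemma 7.**

(a) *For each $v\in\mathcal V$ there is a loss $\ell$ with $J_v=2\operatorname{exc}_\ell$.*

(b) *Each $\operatorname{exc}_\ell$ is a limit, uniformly over representations, of functionals $J_f$ with $f\in\mathcal F$. If $z\in\Delta$ is a function of $Q$, then $J_f(Q)\le\mathbb ED_f(\eta,z)$.*

(c) *Let $(g_s)$ be a finite family of convex functions with maximum $v$, Borel maximizer $q$, and margin $m$. Then*
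$$\mathbb E\big[m(\eta);\ q(\eta)\ne q(\eta_T)\big]\le J_v(T).$$

*Proof.* (a) Discard the affine pieces that never attain the maximum on $\Delta$, and put $v_0=\min_\Delta v$. Each remaining piece $\langle u,x\rangle+b$ has $v_0-1\le b\le v_0$, because $0\le\langle u,x\rangle\le1$ on $\Delta$. Give this piece the loss $(v_0+1-b-u_y)/2\in[0,1]$. The conditional Bayes risk is then $(v_0+1-v)/2$.

(b) We have $\operatorname{exc}_\ell=J_v$ for $v(x)=\max_a\sum_y(1-\ell(a,y))x_y$. Mollifications of $v$ lie in $\mathcal F$ and converge uniformly. For the second claim, use $J_f(Q)=\mathbb ED_f(\eta,z)-\mathbb ED_f(\eta_Q,z)$.

(c) The left side is at most $\mathbb E[v(\eta)-g_{q(\eta_T)}(\eta)]$. Conditional Jensen gives $\mathbb Eg_{q(\eta_T)}(\eta)\ge\mathbb Ev(\eta_T)$. ∎

### A.3 The entropic channel

Fix a probability measure $\mu$ on $\Delta$ and $\tau>0$. Apply (T1) to $\mu$ and Lebesgue measure on $\mathbb U$, and set
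$$p_x(u):=\exp\big((\langle x,u\rangle-\phi(x)-\psi(u))/\tau\big).$$
The marginal equations express $\phi$ and $\psi$ as log-Laplace transforms. We take these smooth convex versions on $\mathbb R^K$. Then
$$\int_{\mathbb U}p_x(u)\,du=1,\qquad\int p_x(u)\,\mu(dx)=1$$
for all $x$ and $u$. Each $p_x$ is log-concave, and $p$ is bounded above and away from zero on $\Delta\times\mathbb U$.

Let $(\xi,U)$ have law $p_x(u)\mu(dx)du$, and put $z(u):=\nabla\psi(u)$. Differentiation gives
$$z(u)=\mathbb E[\xi\mid U=u],\qquad\tau\nabla p_x=(x-z)p_x.\tag{1}$$

Call $y$ *close to* $x$ if the set $\{|\log(p_y/p_x)|<1/8\}$ has $p_x$-probability at least $1/2$. If $y$ is not close to $x$, then
$$\int\sqrt{p_xp_y}=1-\tfrac12\int(\sqrt{p_x}-\sqrt{p_y})^2\le1-\tfrac14(1-e^{-1/16})^2=:\rho_0<1.\tag{2}$$

**Lemma 8.** *Let $f\in\mathcal F$.*

(a) $\mathbb EW_f(\xi,z(U))\le K\tau$.

(b) *If $\chi$ is convex and Lipschitz on $\mathbb R^K$, then*
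$$\int_{\mathbb U\cap\{0<\chi-\psi<\tau\}}W_f(\nabla\chi,z)\,du\le2K\tau.$$

(c) *There is $\gamma_f\ge0$ with $\int\gamma_f\,d\mu\le3K\tau$ such that $D_f(x,y)\le\gamma_f(x)$ whenever $y$ is close to $x$.*

*Proof.* (a) The field $a(u)=\int\nabla f(x)p_x(u)\mu(dx)$ takes values in $\mathbb U$. By (1),
$$\tau\operatorname{div}a(u)=\mathbb E[W_f(\xi,z(u))\mid U=u].$$
Each partial derivative $\partial_ja_j$ integrates to at most $1$ over $\mathbb U$.

(b) Let $g:\mathbb U\to[0,\tau]$ be Lipschitz, and first suppose that $\chi$ is smooth. The field $a=\nabla f(\nabla\chi)$ takes values in $\mathbb U$. Its divergence is the trace of a product of two positive semidefinite matrices, so it is nonnegative. With $\mathbf n$ the outer normal,
$$\int_{\mathbb U}\langle a,\nabla g\rangle\le\int_{\partial\mathbb U}g\langle a,\mathbf n\rangle\le K\tau,$$
since only the $K$ faces $u_j=1$ contribute positively. Applying this also to $\tau-g$ gives $|\int\langle a,\nabla g\rangle|\le K\tau$. Mollification and dominated convergence extend the bound to nonsmooth $\chi$.

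Now take $g=\min\{\tau,(\chi-\psi)_+\}$. Apply the bound to $\chi$ and to $\psi$, and subtract.

(c) Define
$$\gamma_f(x):=\int_{\mathbb U}D_f(z(u),x)p_x(u)\,du+\tau\int_{\partial\mathbb U}p_x.$$
By (a), and because $\partial\mathbb U$ has area $2K$, its $\mu$-integral is at most $3K\tau$.

Let $y$ be close to $x$. The function $\log(p_y/p_x)$ is affine with gradient $(y-x)/\tau$. Put $r=\min\{1,(\frac12+4\log(p_y/p_x))_+\}$. Integration by parts using (1) gives
$$\int_{\mathbb U}r\,(z-x)\,p_x=b(y-x)-e,$$
where
$$b=4\int_{\{|\log(p_y/p_x)|<1/8\}}p_x\ge2,\qquad\|e\|_1\le\tau\int_{\partial\mathbb U}p_x.$$
The function $D_f(\cdot,x)$ is convex, nonnegative, zero at $x$, and $1$-Lipschitz for $\|\cdot\|_1$. Since $0\le r\le1$, Jensen's inequality gives
$$D_f(x+b(y-x),x)\le\gamma_f(x).$$
The function $k(t)=D_f(x+t(y-x),x)$ is convex, nonnegative, and nondecreasing on $[0,\infty)$. Hence
$$D_f(x,y)\le W_f(x,y)=k'(1)\le k(2)-k(1)\le k(b)\le\gamma_f(x).\qquad∎$$

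Let $\beta(x)>0$ be the lower $3/4$-quantile of $p_x(U)$ given $\xi=x$. Thus
$$\mathbb P\{p_x(U)\le\beta(x)\mid\xi=x\}\ge\tfrac34,\qquad\mathbb P\{p_x(U)\ge\beta(x)\mid\xi=x\}\ge\tfrac14.\tag{3}$$

**Lemma 9 (Auxiliary centers).** *There are finitely many $y_i\in\Delta$ and $r_i>0$, and a Borel map $I$ from $\mathbb U$ to their indices or a symbol $*$, with the following properties. With $r_*:=\infty$,*
$$\sum_i\frac1{r_i}\le300K,\qquad\mathbb P\{r_{I(U)}\le\beta(\xi)\}\ge\frac1{60},\tag{4}$$
*and*
$$\mathbb E[D_f(\xi,y_{I(U)});\ I(U)\ne*]\le3K\tau\quad\text{for all }f\in\mathcal F.\tag{5}$$

*Proof.* Let $M_y=\max_{\mathbb U}p_y$, attained at $u_y$. Log-concavity gives $\sqrt{M_yp_y(u)}\le p_y((u+u_y)/2)$, so $\int\sqrt{M_yp_y}\le2^K$. Therefore
$$\int_{\{p_y<64^{-K}M_y\}}p_y\le8^{-K}2^K\le\tfrac1{16}.\tag{6}$$

Draw a Poisson process $(y_i,r_i)$ with intensity $\mu(dy)\,dr$ on the region $\frac12 64^{-K}M_y\le r\le M_y$. It is almost surely finite, and
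$$\mathbb E\sum_i1/r_i=\log(2\cdot64^K)\le5K.$$
Set $I(u)=i$ if $r_i<p_{y_i}(u)<2r_i$ and $p_{y_j}(u)\le r_j$ for all $j\ne i$. Set $I(u)=*$ if there is no such $i$.

For fixed $u$, the region $\{r<p_y(u)\}$ has intensity at most $1$. By (T2), for fixed $x$ and $u$, the probability that $r_{I(u)}\le\beta(x)$ is at least
$$\frac1{2e}\int\mathbf 1\{64^{-K}M_y\le p_y(u)\le\beta(x)\}\,p_y(u)\,\mu(dy).$$
Average this over $(\xi,U)$. If $\xi'$ is a conditionally independent copy of $\xi$ given $U$, then $p_{\xi'}(U)\le p_\xi(U)$ with probability at least $1/2$. Together with (3) and (6), this shows that the average is at least
$$\frac1{2e}\Big(1-\frac12-\frac14-\frac1{16}\Big)>\frac1{30}.$$
So some realization satisfies
$$\mathbb P\{r_{I(U)}\le\beta(\xi)\}-\frac1{300K}\sum_i\frac1{r_i}\ge\frac1{60},$$
which implies (4).

For this realization, put
$$\chi(u)=\max_i\{\langle y_i,u\rangle-\phi(y_i)-\tau\log r_i\}=\psi(u)+\tau\log\max_i\frac{p_{y_i}(u)}{r_i}.$$
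On $\{I=i\}$ we have $\nabla\chi=y_i$ and $0<\chi-\psi<\tau$. By (1),
$$\mathbb E[D_f(\xi,y_i)\mid U]=\mathbb E[D_f(\xi,z(U))\mid U]+D_f(z(U),y_i).$$
Lemma 8(a) and (b) now give (5). ∎

### A.4 Proof of Proposition 5

Set
$$c_0=\frac1{4\cdot240^2},\qquad\lambda=\frac{c_0^2}8,\qquad c_1=\frac{\lambda^2}4,\qquad\tau=\frac{c_1\alpha}{3K}.$$
Take the channel of Section A.3 and fix the centers from Lemma 9. Let $A=C_0K^2$, where the absolute constant $C_0\ge1$ is chosen in Step 4. Let $n$ be the least positive integer with $A\rho_0^n\le c_0$. Then $n\le C\log K$.

**Step 1: a dichotomy.** Given $\xi$, draw $\mathbf U=(U_0,\dots,U_n)$ with independent coordinates of density $p_\xi$. Write
$$Z(\mathbf u)=\int\prod_{j=0}^np_x(u_j)\,\mu(dx),\qquad\Lambda_x(\mathbf u)=\frac{\prod_{j=0}^np_x(u_j)}{Z(\mathbf u)}.$$
Thus $\int\Lambda_x\,d\mu=1$ and $\int\Lambda_xZ\,d\mathbf u=1$. Let $\xi'$ now be a conditionally independent copy of $\xi$ given $\mathbf U$. Define two sets of pairs $(x,\mathbf u)$:
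$$G=\{r_{I(u_1)}\le\beta(x)\le p_x(u_0)\},\qquad H=\{r_{I(u_1)}\le\beta(x)\le\Lambda_x(\mathbf u)/A\}.$$

By (3), (4), and conditional independence, $(\xi,\mathbf U)\in G$ with probability at least $1/240$. By Cauchy–Schwarz, both $(\xi,\mathbf U)$ and $(\xi',\mathbf U)$ lie in $G$ with probability at least $4c_0$.

On $G\setminus H$ we have $\Lambda_x\le Ap_x(u_0)$. If both $(x,\mathbf u)$ and $(y,\mathbf u)$ lie in this set, the joint density of $(\xi,\xi',\mathbf U)$ with respect to $\mu\otimes\mu\otimes d\mathbf u$ satisfies
$$Z\Lambda_x\Lambda_y\le A\,p_x(u_0)p_y(u_0)\prod_{j=1}^n\sqrt{p_x(u_j)p_y(u_j)}.$$
By (2), its integral over pairs with $y$ not close to $x$ is at most $A\rho_0^n\le c_0$. Hence
$$3c_0\le\mathbb P\{\xi'\text{ is close to }\xi\}+2\,\mathbb P\{(\xi,\mathbf U)\in H\}.$$
At least one of these two probabilities is therefore $c_0$ or more.

**Step 2: a random family.** Draw a Poisson process of points $s=(\mathbf u_s,t_s)$ with intensity $\lambda Z(\mathbf u)\,d\mathbf u\,dt$ on $0<t\le\max\Lambda$. It is almost surely finite. Put
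$$L_s(x)=\phi(x)+\frac\tau{n+1}\log\frac{\Lambda_x(\mathbf u_s)}{t_s},\qquad O_s=\{x:\Lambda_x(\mathbf u_s)>t_s\}.$$
The function $L_s$ is affine, with slope $\frac1{n+1}\sum_ju_{s,j}\in\mathbb U$. For fixed $x$, the number of sets $O_s$ containing $x$ is Poisson with mean $\lambda$.

Say that $s$ *wins at* $x$ if $\Lambda_x(\mathbf u_s)\ge2t_s$ and $x$ lies in no other $O_{s'}$. In that case $S(x)=s$, and the margin is at least $\tau\log2/(n+1)$. This is at least $\sigma$ for a small enough absolute $c_2$.

It remains to find a realization and points $z_s$ such that
$$\mu\{x:\text{ some }s\text{ wins at }x\text{ and }D_f(x,z_s)\le\alpha\}\ge c_1\quad\text{for all }f\in\mathcal F.\tag{7}$$

**Step 3: the case $\mathbb P\{\xi'\text{ is close to }\xi\}\ge c_0$.** Mark each point independently with $z_s\sim\Lambda_y(\mathbf u_s)\mu(dy)$. Consider the set of $x$ at which some $s$ wins with $z_s$ close to $x$. By (T2), its expected measure is
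$$\tfrac\lambda2e^{-\lambda}\,\mathbb P\{\xi'\text{ is close to }\xi\}\ge\tfrac14\lambda c_0\ge2c_1.$$
Fix a realization for which its measure is at least $2c_1$. For every $f$, Lemma 8(c) gives $\mu\{\gamma_f>\alpha\}\le3K\tau/\alpha=c_1$. This proves (7).

**Step 4: the case $\mathbb P\{(\xi,\mathbf U)\in H\}\ge c_0$.** Put $i_s=I(u_{s,1})$ and $z_s=y_{i_s}$, with $z_s$ arbitrary when $i_s=*$. Define
$$B_s=\{x:(x,\mathbf u_s)\in H,\ 2t_s\le\Lambda_x(\mathbf u_s)\le4t_s\},$$
$$\kappa_i(x)=\mathbb P\{(\xi,\mathbf U)\in H,\ I(U_1)=i\mid\xi=x\}.$$
The set $B_s$ is empty when $i_s=*$, and $\mu(B_s)\le1/(2t_s)$ by Markov's inequality. For a family $b=(b_i)$ of vectors in $\mathbb R^K$, let
$$F_b(s)=\int_{B_s}\sum_j\kappa_j(x)\,\mathbf 1\{\langle b_{i_s}-b_j,x\rangle\ge0\}\,\mu(dx).$$
By (T2) and symmetry in $i$ and $j$, every $b$ satisfies
$$\mathbb E\sum_sF_b(s)=\frac\lambda4\int\sum_{i,j}\kappa_i\kappa_j\mathbf 1\{\langle b_i-b_j,x\rangle\ge0\}\,d\mu\ge\frac\lambda8\int\Big(\sum_i\kappa_i\Big)^2d\mu\ge4c_1.\tag{8}$$

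We claim that, for large enough $C_0$,
$$\mathbb E\sup_b\Big|\sum_sF_b(s)-\mathbb E\sum_sF_b(s)\Big|\le c_1.\tag{9}$$
The functions involved are jointly Borel, so their suprema are universally measurable. Introduce an independent copy of the process and superpose the two. This bounds the left side of (9) by $\mathbb E\sup_b|\sum_s\epsilon_sF_b(s)|$, where the process now has twice the intensity and the $\epsilon_s$ are independent uniform signs.

Put $w_s=\mu(B_s)$ and discard points with $w_s=0$. For each remaining point, independently draw $x_s\sim\mu(\cdot\mid B_s)$. Then draw $j_s=j$ with probability $\kappa_j(x_s)$, and discard the point with the remaining probability. By Jensen's inequality, it suffices to bound
$$\mathbb E\sup_b\Big|\sum_s\epsilon_sw_s\mathbf 1\{\langle b_{i_s}-b_{j_s},x_s\rangle\ge0\}\Big|.\tag{10}$$

For $k\in\mathbb Z$, consider the block of retained points with $2^k\le t_s<2^{k+1}$. In this block $w_s\le2^{-k}$, and the definitions of $H$ and $B_s$ give
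$$\max\{r_{i_s},r_{j_s}\}\le\beta(x_s)\le2^{k+3}/A.$$
Let $N_k=\#\{i:r_i\le2^{k+3}/A\}$. The indicators in this block are homogeneous linear thresholds in $KN_k$ parameters, so their VC dimension is at most $KN_k$. The block is empty if $N_k=0$.

Let $m_k$ be the sum of the weights in the block. By (T2) and (4),
$$\sum_k\mathbb Em_k\le\frac\lambda2\le1,\qquad\sum_k2^{-k}N_k\le\frac{16}A\sum_i\frac1{r_i}\le\frac{4800K}A.$$
By (T3) and Cauchy–Schwarz, (10) is at most
$$C\sum_k\sqrt{KN_k2^{-k}\,\mathbb Em_k}\le\frac{CK}{\sqrt A}=\frac C{\sqrt{C_0}}.$$
The constant $C$ here does not depend on $A$ or $n$. Choosing $C_0$ large proves (9).

Return to the original process, and let $B_s'=B_s\setminus\bigcup_{s'\ne s}O_{s'}$. These sets are disjoint, and $s$ wins throughout $B_s'$. By (T2),
$$\mathbb E\sum_s\mu(B_s\setminus B_s')\le\frac\lambda4\cdot\lambda=c_1.$$
Combining this with (8) and (9), we obtain one realization such that, for all $b$,
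$$\sum_s\int_{B_s'}\sum_j\kappa_j(x)\mathbf 1\{\langle b_{i_s}-b_j,x\rangle\ge0\}\,\mu(dx)\ge2c_1.\tag{11}$$

Given $f\in\mathcal F$, choose $b_i$ so that $D_f(x,y_i)=f(x)-\langle b_i,x\rangle$ on $\Delta$. The indicator in (11) then says that $D_f(x,z_s)\le D_f(x,y_j)$, so it is at most
$$\mathbf 1\{D_f(x,z_s)\le\alpha\}+D_f(x,y_j)/\alpha.$$
By disjointness and (5), the second term contributes at most $3K\tau/\alpha=c_1$ to (11). Since $\sum_j\kappa_j\le1$, this proves (7). ∎

### A.5 Proof of Proposition 6

Take $L_s$, $z_s$, and $S$ from Proposition 5, and note that $\sigma\le\alpha\le1$. Put
$$\Phi=\max_{s,s'}\{L_s+L_{s'}-\sigma\mathbf 1_{s=s'}\},\qquad m(x)=2L_{S(x)}(x)-\Phi(x).$$
Then $m$ is the margin of $(L_s)$ truncated at $\sigma$. Also, $2L_s(x)\le\Phi(x)$ for $s\ne S(x)$.

For $f\in\mathcal F$, define
$$d_f(x)=D_f(x,z_{S(x)}),\qquad h_f=m-\frac\sigma{2\alpha}d_f.$$
The map $f\mapsto h_f$ is affine, and $|h_f-h_{f'}|\le1$. Proposition 5 gives $\mu\{h_f\ge\sigma/2\}\ge c_1$ for every $f$.

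Choose $f_*\in\mathcal F$ that minimizes $\int(h_f)_+^2\,d\mu$ to within $\sigma^4$, and write $h_*=h_{f_*}$. Compare $f_*$ with $(1-\sigma^2)f_*+\sigma^2f$. The inequality $(a+b)_+^2\le a_+^2+2a_+b+b^2$ gives
$$\int(h_*)_+(h_*-h_f)\,d\mu\le\sigma^2.$$
Since $(h_*)_+(m-h_*)\le\sigma^2$ pointwise, it follows that
$$\int(h_*)_+\,d_f\,d\mu\le4\sigma\alpha\quad\text{for all }f\in\mathcal F.\tag{12}$$

Let $a_s$ be the affine tangent to $f_*$ at $z_s$. Let $\hat f\in\mathcal V$ be a maximum of finitely many tangents to $f_*$, including all the $a_s$, with $f_*-\alpha/4\le\hat f\le f_*$ on $\Delta$. Set
$$h(x)=m(x)-\frac\sigma{2\alpha}\big(\hat f(x)-a_{S(x)}(x)\big).$$
Then $h_*\le h\le h_*+\sigma/8$. By (T4), there is $\theta\in(\sigma/4,\sigma/2)$ such that
$$\mu\{|h-\theta|\le t\}\le Ct/\sigma\quad\text{for all }t>0.\tag{13}$$

Set $q(x)=S(x)$ if $h(x)>\theta$, and $q(x)=0$ otherwise. The set $\{q\ne0\}$ contains $\{h_*\ge\sigma/2\}$, so it has measure at least $c_1$. On this set $h_*\ge\sigma/8$, so (12) gives $\int_{\{q\ne0\}}d_f\,d\mu\le32\alpha$.

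Finally, define the members of $\mathcal V$
$$g_0=\tfrac13\Big(\Phi+\frac\sigma{2\alpha}\hat f\Big),\qquad g_s=\tfrac13\Big(2L_s+\frac\sigma{2\alpha}a_s-\theta\Big).$$
At every $x\in\Delta$ we have $3(g_{S(x)}-g_0)=h-\theta$, while $3(g_s-g_0)\le-\theta$ for all other $s\ge1$. Thus $q$ is a maximizer, and the margin is at least $\frac13\min\{|h-\theta|,\sigma/4\}$. The margin bound follows from (13). ∎

### A.6 Proof of Theorem 1

Let $\mu$ be the law of $\eta$, and set $\alpha=c_1\delta/64$. Start from $R_0=\Delta$. While $\pi_k:=\mu(R_k)>\delta/4$, apply Proposition 6 to $\mu(\cdot\mid R_k)$. Let $q_k$ be the resulting map and $v_k\in\mathcal V$ the maximum of its family. Put
$$R_{k+1}=R_k\cap\{q_k=0\}.$$
Since $\pi_k\le(1-c_1)^k$, the procedure stops after finitely many rounds.

Define $q(x)=(k,q_k(x))$ on $R_k\setminus R_{k+1}$. Give the last remainder one further value and an arbitrary center in $\Delta$. Lemma 7(b) and $D_f\le2$ yield
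$$\operatorname{def}(Q_\delta)\le32\alpha\sum_k\pi_k+2\cdot\frac\delta4\le\delta.$$

Suppose that $q(\eta)\ne q(\eta_T)$, and take the first $k$ with $q_k(\eta)\ne q_k(\eta_T)$. Then $\eta\in R_k$. For any $t_k>0$, split according to whether the margin in round $k$ at $\eta$ exceeds $t_k$. Proposition 6 and Lemma 7(c) give
$$\mathbb P\{\eta\in R_k,\ q_k(\eta)\ne q_k(\eta_T)\}\le\frac{C\pi_kt_k}\sigma+\frac{J_{v_k}(T)}{t_k}.$$

Put $M=\sum_k\sqrt{\pi_k}\le C$ and $v=M^{-1}\sum_k\sqrt{\pi_k}\,v_k\in\mathcal V$. Taking $t_k=t/\sqrt{\pi_k}$ and summing, we get
$$\mathbb P\{Q_\delta\ne q(\eta_T)\}\le M\Big(\frac{Ct}\sigma+\frac{J_v(T)}t\Big).$$
By Lemma 7(a), $J_v=2\operatorname{exc}_{\ell_\delta}$ for a loss $\ell_\delta$ that does not depend on $T$. Take the infimum over $t>0$ and substitute $\sigma=c\delta/(K\log K)$. ∎

### A.7 Proof of Theorem 2

Let $d=\lfloor K/2\rfloor$, and let $X$ be uniform on the torus $(\mathbb R/\mathbb Z)^d$. Put $\vartheta_j=2\operatorname{dist}(X_j,\mathbb Z)$, so that $\vartheta$ is uniform on $[0,1]^d$. Let $Y=(J,B)$, where $J$ is uniform on $[d]$ and independent of $X$, and $B$ is Bernoulli with mean $\vartheta_J$. One label is unused if $K$ is odd.

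**Fibers are small.** The Bayes risks for the loss $(a_J-B)^2$, with $a\in[0,1]^d$, are uniform limits of Bayes risks for finite action sets. Hence $\delta$-sufficiency implies
$$\mathbb E\|\vartheta-\mathbb E[\vartheta\mid Q_\omega,\omega]\|_2^2\le d\delta.$$
With probability at least $1/2$ over $(\omega,X)$, the conditional mean squared error on the fiber of $Q_\omega$ containing $X$ is at most $2d\delta$. If such a fiber has positive measure, at least half of it is mapped by $\vartheta$ into a ball of radius $2\sqrt{d\delta}$. A ball of radius $R$ has volume at most $(2\pi eR^2/d)^{d/2}$. So, with probability at least $1/2$, the fiber containing $X$ has measure at most
$$v_0:=2(8\pi e\delta)^{d/2}.$$

**Small fibers are sensitive to noise.** Let $\zeta$ be the difference of two independent uniform vectors in $[0,1]^d$, independent of $(\omega,X)$. Put
$$\mathcal E(w)=\mathbb P\{Q_\omega(X)\ne Q_\omega(X+w\zeta)\}.$$
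The Fourier coefficient of $w\zeta$ at $k\in\mathbb Z^d$ is
$$\prod_j\Big(\frac{\sin\pi wk_j}{\pi wk_j}\Big)^2\le\frac1{1+w^2\|k\|_2^2}.$$
Here we used $(\sin\pi a/\pi a)^2\le1/(1+a^2)$. This follows from Euler's product for $|a|\le1$ and is immediate for $|a|>1$.

The coefficient can exceed $1/2$ only if $\|k\|_2<1/w$. Placing unit cubes at these lattice points shows that their number satisfies
$$N_w\le(2\pi e)^{d/2}\Big(\frac1{w\sqrt d}+\frac12\Big)^d.$$
If $w\ge w_0:=300\sqrt{\delta/d}$ and $\delta\le10^{-5}$, then $v_0N_w\le2\cdot4^{-d}\le1/2$. For any set $\Omega$ of measure at most $v_0$, Plancherel's identity then gives
$$\mathbb P\{X\in\Omega,\ X+w\zeta\in\Omega\}\le\tfrac12|\Omega|+\tfrac12N_w|\Omega|^2\le\tfrac34|\Omega|.$$
A null fiber is left almost surely, since $\zeta$ has a density. Thus $\mathcal E(w)\ge1/8$ for all $w\ge w_0$.

Translation invariance and a union bound give $\mathcal E(Mh)\le M\mathcal E(h)$ for positive integers $M$. Taking $M=\lceil w_0/h\rceil$, we get
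$$\mathcal E(h)\ge\tfrac1{16}\min\{1,h/w_0\}\quad\text{for all }h>0.\tag{14}$$

**Grids have small deficiency.** Let $h=1/\lceil\sqrt{8/\varepsilon}\,\rceil$, so that $h\ge\sqrt\varepsilon/4$ and $8h^2\le\varepsilon$. Let $T_o$ be the cell containing $X$ in the grid of side $h$ and offset $o$.

For any loss, the function $v$ in the proof of Lemma 7(b) is convex in $\vartheta$ and $1/d$-Lipschitz in each coordinate. Replace the independent coordinates $\vartheta_j$ by their conditional means $\bar\vartheta_j$ given $T_o$, one at a time. With the other coordinates fixed, we obtain a convex function $g$ of one variable, with a monotone subgradient $g'\in[-1/d,1/d]$.

On each grid arc, the conditional mean of $g(\vartheta_j)-g(\bar\vartheta_j)$ is at most that of
$$(g'(\vartheta_j)-g'(\bar\vartheta_j))(\vartheta_j-\bar\vartheta_j).$$
This is at most $2h$ times the oscillation of $g'(\vartheta_j)$ on the arc. Each arc has probability $h$, and the oscillations sum to at most $4/d$ around the circle. Each coordinate therefore costs at most $8h^2/d$, so $\operatorname{def}(T_o)\le\varepsilon$.

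**Some grid fails to recover the quotient.** Choose $o$ uniformly, and draw $X'$ uniformly from the cell of $X$. Then $(X,X')$ has the law of $(X,X+h\zeta)$. For fixed $\omega$ and $o$, every decoder $g$ satisfies
$$\mathbb P\{Q_\omega(X)\ne Q_\omega(X')\}\le2\,\mathbb P\{Q_\omega(X)\ne g(T_o)\}.$$
Hence some fixed offset has $\mathbb E_\omega\inf_g\mathbb P\{Q_\omega\ne g(T_o)\}\ge\mathcal E(h)/2$. The theorem follows from (14) and $d\ge K/3$. ∎

### A.8 Proof of Theorem 3

Use the channel of Section A.3 with $\mu$ the law of $\eta$ and $\tau=\delta/K$. Let $\omega=(u_i,t_i)$ be a Poisson process of unit intensity on $\mathbb U\times(0,\infty)$. Let $q_\omega(x)$ be the $u_i$ that maximizes the affine score
$$L_i(x)=\phi(x)+\tau\log(p_x(u_i)/t_i),$$
with ties broken by the smaller $t_i$. Because $p$ is bounded above and away from zero, only finitely many indices ever rank first or second.

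For fixed $x$, the points $(u_i,t_i/p_x(u_i))$ form a Poisson process with intensity $p_x(u)\,du\,dt$. Thus $q_\omega(x)$ has density $p_x$. Lemmas 7(b) and 8(a) give
$$\mathbb E_\omega J_f(Q_\omega)\le\mathbb ED_f(\xi,z(U))\le\delta\quad\text{for all }f\in\mathcal F,$$
so $Q_\omega$ is $\delta$-sufficient.

The ratio of the first two arrival times of a unit-rate Poisson process is uniform on $[0,1]$. Hence the margin $m_\omega(x)$ is exponential with mean $\tau$. Use $1\le(1-m/t)_++m/t$ together with Lemma 7(a) and (c). For almost every $\omega$, and all $T$ with $\operatorname{def}(T)\le\varepsilon$,
$$\mathbb P\{Q_\omega\ne q_\omega(\eta_T)\}\le\int(1-m_\omega/t)_+\,d\mu+\frac{2\varepsilon}t.$$
The right side does not depend on $T$, and its mean is at most $t/(2\tau)+2\varepsilon/t$. Take $t=2\sqrt{\varepsilon\tau}$. ∎

### A.9 Proof of Corollary 4

If $\operatorname{def}(T)=0$, Theorem 1 shows that each $Q_{1/n}$ is almost surely a function of $T$. Approximating half the Brier loss by losses with finite action sets gives
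$$\mathbb E\|\eta-\eta_{Q_{1/n}}\|_2^2\le2/n.$$
Thus $\eta$ is an $L^2$ limit of functions of $T$, which proves part 1.

Part 2 is a union bound. For part 3, any probe $g(Q_\delta)$ agrees with the probe $g(q(\eta_T))$ outside an event of probability at most $\rho$. ∎
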